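# A Sharp Analysis of the Price of Negatives in Supervised Contrastive Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In supervised Contrastive Representation Learning (CRL), tuples with $k$ negatives are assembled from one pool of labeled data. The known guarantees for this setting multiply the required sample size by a factor of order at least $k$. We ask what this factor really is for the logistic (InfoNCE) loss, and whether it changes when the anchor's class is excluded from the negatives. For $R$ equally likely classes and inverse temperature $\beta$, we prove that it equals

$$\min\{k,e^{\beta/4}\}+\frac{\min\{k,e^{\beta}\}}{R}+\frac{\min\{k,e^{2\beta}\}}{R^2}$$

up to a polynomial in $\beta$. The upper bound is achieved by the class-wise U-Statistic and extends to imbalanced classes. The lower bound holds for every proper learner. If class-collisions are allowed, only the first term remains. Hence, avoiding collisions can be exponentially expensive, and it becomes cheaper as classes are added. When collisions are allowed or rare, the factor for normalized representations in $\mathbb R^d$ is also capped by the kissing number of $\mathbb R^d$, and this cap is attained up to polynomial factors.

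## 1. Introduction

Contrastive Representation Learning trains an encoder to score an anchor higher against a positive sample than against $k$ negative samples. In the supervised version (Sohn, 2016; Khosla et al., 2020), the tuples are assembled from one pool of $N$ labeled points in $R$ classes. The natural empirical risk is then a U-Statistic of order $k+2$. Hieu & Ledent (2025; 2026) developed the generalization theory of this setting. For a model with $W$ parameters, the leading term of each of their sample complexities is $W/\varepsilon^2$ times a factor that we call the **price of negatives**. They obtain the price $\max\{R,k\}$ for the class-wise U-Statistic, and they design debiased estimators whose price is of order $k$ when all classes are rare.

The factor $k$ comes from cutting the pool into about $N/k$ disjoint tuples. This argument ignores a special feature of the setting: anchors and negatives are the *same points*, embedded by the *same encoder*. One negative can only have a large influence on the empirical risk if it is a hub, meaning that it dominates the softmax of many anchors. But anchors that have cosine $a$ with a common point have average cosine at least $a^2$ with each other, and they serve as each other's negatives. At inverse temperature $\beta$, this suggests that a hub gains a factor of at most $e^{\beta(a-a^2)}\le e^{\beta/4}$. The collision-free risk weakens this protection, since anchors of the same class are never each other's negatives.

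This raises a question: *what is the true price of negatives, and how much of it is paid for avoiding collisions?* We answer it for the logistic loss with upper and lower bounds that match up to a polynomial in $\beta$. The price is a staircase function of $k$ with up to three plateaus, and it decreases with the number of classes.

## 2. Related Work

**Generalization in Supervised CRL:** The closest works are Hieu & Ledent (2025; 2026), from which we take the sampling model, the risks and the estimators. Their proofs build on the block decomposition of U-Statistics (Hoeffding, 1963; Clémençon et al., 2008). Their bounds apply to every bounded loss and come without lower bounds. Table 1 compares them with ours.

**Generalization under the i.i.d. Tuples Regime:** Arora et al. (2019) and Lei et al. (2023) study independent tuples, where each tuple consumes $k+2$ fresh points. Alon et al. (2024) and Arvanitakis et al. (2026) prove VC-type bounds for independently labeled comparisons.

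**Dependence on the Temperature:** For SimCLR batches, van Elst & Ghoshdastidar (2024) prove a bounded-difference inequality with constant $4\beta+k\ln\frac{k+e^{2\beta}}{k+1}$. Their sample complexity scales with its square, which is of order $e^{4\beta}$ for large $k$. Li et al. (2026) give bounds that improve with the number of independently drawn negatives, with constants such as $e^{8\beta}$. Whiteley (2026) also studies InfoNCE for large $k$. Thus, in related sampling models, it is known that $k$ can be traded for *some* exponential of $\beta$. We are not aware of earlier work that identifies the exponents or their dependence on class-collision.

**Hubness and Nonlinear Statistics:** Hubs in nearest-neighbor graphs were studied by Radovanović et al. (2010). Bounding the total weight that one point receives from the others goes back to Stone (1977) and Devroye & Wagner (1980), and the link between nearest-neighbor counts and kissing numbers is classical (e.g., Zeger & Gersho, 1994). These bounds grow with the dimension, whereas our main one is dimension-free. We also use the entropy method (Boucheron et al., 2013) and symmetrization of nonlinear statistics by coordinate swaps (cf. Maurer & Pontil, 2019).

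## 3. Preliminaries

### 3.1. Definitions and Notations

The dataset $S=\{(X_j,Y_j)\}_{j=1}^N$ is i.i.d., with $\mathbb P(Y=r)=\rho_r>0$ for $r\in[R]$ and $X\sim\mathcal D_r$ given $Y=r$. We write $\bar{\mathcal D}$ for the law of $X$ and $\bar{\mathcal D}_r$ for its law given $Y\ne r$.

Fix $\beta\ge1$. Let $\mathcal F$ be a class of functions $f:\mathcal X\to\mathbb R^d$ with $\|f(x)\|^2\le\beta$ for all $x$. We call $f$ **normalized** if equality always holds, which corresponds to cosine similarity at temperature $1/\beta$. The logistic loss is

$$\ell_{\phi,f}\big(X,X^+,\{X_i^-\}_{i=1}^k\big)=\ln\Big(1+\sum_{i=1}^k e^{f(X)^\top[f(X_i^-)-f(X^+)]}\Big).$$

**Definition 3.1** (Population Risks). Draw $r\sim\rho$ and $X,X^+\sim\mathcal D_r^{\otimes2}$. The *collision-free risk* $\mathrm L_\phi(f)$ is the expected loss when the negatives are drawn from $\bar{\mathcal D}_r^{\otimes k}$. The *collision-allowed risk* $\mathrm L_\Omega(f)$ is the expected loss when they are drawn from $\bar{\mathcal D}^{\otimes k}$.

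**Definition 3.2** (Estimators). Let $S_r$ be the set of points of class $r$, and let $N_r=|S_r|$. Let $\Omega_r$ be the set of tuples of $k+2$ distinct data points whose anchor and positive lie in $S_r$. Let $\Theta_r\subseteq\Omega_r$ consist of those with no negative in $S_r$. Then

$$U_N^{\mathrm{hl}}(f):=\sum_{r=1}^R\frac{N_r}{N}\,\widehat{\mathbb E}_{\Theta_r}[\ell_{\phi,f}],\qquad U_\Omega(f):=\sum_{r=1}^R\frac{N_r}{N}\,\widehat{\mathbb E}_{\Omega_r}[\ell_{\phi,f}].$$

**Notations:** $\widehat{\mathbb E}$ is the average over a finite set, with value zero on the empty set. We put $\rho_{\max}=\max_r\rho_r$ and $\mathcal B=\ln(1+ke^{2\beta})$, which bounds the loss. The letters $C,c$ denote positive absolute constants that may change between occurrences. Suprema over $\mathcal F$ are assumed measurable. Our results involve the function

$$\Gamma(x):=\min\{k,e^{\beta/4}\}+x\min\{k,e^{\beta}\}+x^2\min\{k,e^{2\beta}\}.$$

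### 3.2. Contributions

(i) We prove that $U_N^{\mathrm{hl}}$ estimates $\mathrm L_\phi$ uniformly at price $\Gamma(\rho_{\max})$, and that $U_\Omega$ estimates $\mathrm L_\Omega$ uniformly at price $\Gamma(0)$, up to powers of $\beta$ (Theorem 4.2). No debiasing is needed.

(ii) We prove that no proper learner can improve on these prices for balanced classes (Theorem 4.4). In particular, the three exponents $\frac14$, $1$ and $2$ are exact.

(iii) We show that the kissing number governs the worst-case dependence on the embedding dimension (Theorem 4.5).

*Table 1. The price of negatives, up to logarithms and powers of $\beta$, for $\rho_{\max}\le\frac12$. Here $\rho_{\min}=\min_r\rho_r$ and $\tau=1-\sum_r\rho_r(1-\rho_r)^k$. The earlier bounds cover all bounded losses, and ours concern the logistic loss.*

| Reference | Estimator | Risk | Price |
|---|---|---|---|
| Hieu & Ledent (2025) | $U_N^{\mathrm{hl}}$ | $\mathrm L_\phi$ | $\max\{\rho_{\min}^{-1},k\}$ |
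| Hieu & Ledent (2026) | $U_N^{\mathrm{hl}}$ | $\mathrm L_\phi$ | $\max\{R,k\}$ |
| Hieu & Ledent (2026) | debiased | a surrogate of $\mathrm L_\phi$ | $k(1-\tau)^{-2}$ |
| Hieu & Ledent (2026) | exactly debiased | $\mathrm L_\phi$ | $k(1-\rho_{\max})^{-2k}$ |
| Hieu & Ledent (2026) | $U_\Omega$ | $\mathrm L_\Omega$ | $k$ |
| This work | $U_N^{\mathrm{hl}}$ | $\mathrm L_\phi$ | $\Gamma(\rho_{\max})$, optimal for balanced classes |
| This work | $U_\Omega$ | $\mathrm L_\Omega$ | $\min\{k,e^{\beta/4}\}$, optimal |

## 4. Main Results

### 4.1. Upper Bounds

**Definition 4.1** (Worst-case Dudley Entropy of the Representations). Let $\mathcal N(\mathcal F,\epsilon,\mathrm L_{\infty,2}(\widetilde S))$ be the covering number of $\mathcal F$ for the distance $\max_{x\in\widetilde S}\|f(x)-f'(x)\|$. We define

$$\mathfrak D_N(\mathcal F):=\sup_{\widetilde S\in\mathcal X^{2N}}\int_{1/N}^1\sqrt{\ln 2\mathcal N\big(\mathcal F,\epsilon/\sqrt\beta,\mathrm L_{\infty,2}(\widetilde S)\big)}\,d\epsilon .$$

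These are the covering numbers through which Hieu & Ledent (2026) bound the entropy of their loss class. For a class that is Lipschitz in $W$ bounded parameters, $\mathfrak D_N(\mathcal F)=\widetilde{\mathcal O}(\sqrt W)$. For a class of size $2^W$, we have $\mathfrak D_N(\mathcal F)\le\sqrt{2W}$.

**Theorem 4.2** (cf. Appendix E). *Let $\Delta\in(0,1)$ and $N\ge16k$. Consider either of the following cases.*

*(Θ) $U=U_N^{\mathrm{hl}}$, $\mathrm L=\mathrm L_\phi$ and $V=\min\{k,\Gamma(\beta\rho_{\max})\}$, where $\rho_{\max}\le\frac12$ and $N\ge96R\ln(2R/\Delta)$.*

*(Ω) $U=U_\Omega$, $\mathrm L=\mathrm L_\Omega$ and $V=\min\{k,e^{\beta/4}\}$, where $\rho$ is arbitrary.*

*Then, with probability at least $1-\Delta$,*

$$\sup_{f\in\mathcal F}|U(f)-\mathrm L(f)|\le C\beta\sqrt{\frac VN}\Big(\mathfrak D_N(\mathcal F)+\sqrt{\ln(2/\Delta)}\Big)+\frac{C\mathcal BR}{N}.$$

The excess risk of a minimizer of $U$ is at most twice this bound. For a parametric model, the sample complexity is therefore $\widetilde{\mathcal O}(VW/\varepsilon^2+R/\varepsilon+k)$, ignoring powers of $\beta$.

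The exponent $\frac14$ reflects the following exact inequality. It shows that the $i$-th column of the row-normalized matrix $(e^{u_j^\top u_l})_{j,l}$ sums to at most $e^{\|u_i\|^2/4}$, whatever the size and the dimension.

**Proposition 4.3** (Softmax Hubness). *For all $u_1,\dots,u_n,z\in\mathbb R^d$,*

$$\sum_{j=1}^n\frac{e^{u_j^\top z}}{\sum_{l=1}^ne^{u_j^\top u_l}}\le e^{\|z\|^2/4},$$

*with equality when every $u_j$ equals $z/2$.*

*Proof.* Let $\mathbf Z_{jl}=e^{(u_j-z/2)^\top(u_l-z/2)}$, and let $p$ be the probability vector with $p_j\propto e^{u_j^\top z/2}$. The left side equals $e^{\|z\|^2/4}\sum_jp_j/(\mathbf Zp)_j$. For every probability vector $q$, Jensen's inequality gives $q^\top\mathbf Zq\ge\exp\|\sum_jq_j(u_j-z/2)\|^2\ge1$. The theorem of Leinster & Meckes (G.6) then yields $\sum_jp_j/(\mathbf Zp)_j\le1$. The equality case is immediate. ∎

Theorem 4.2 needs a version of this inequality for finitely many negatives and with the anchor's class removed. We prove that version directly in Appendix C.

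### 4.2. Lower Bounds

**Theorem 4.4** (cf. Appendix F). *Let $k,W\ge1$, $R\ge2$ and $\beta\ge1$. There is a class $\mathcal F$ of $2^W$ normalized representations with the following property. For every $N\ge W\min\{k,e^{2\beta}\}$ and every learner $\widehat f$ with values in $\mathcal F$, some distribution with $\rho_r\equiv1/R$ satisfies*

$$\mathbb E\,\mathrm L_\phi(\widehat f)-\min_{f\in\mathcal F}\mathrm L_\phi(f)\ge c\sqrt{\frac{\Gamma(1/R)\,W}{N}}.$$

*The same statement holds for $\mathrm L_\Omega$, with $\Gamma(0)$ in place of $\Gamma(1/R)$.*

The minimizer of a risk estimator is a learner, so half of this bound applies to the expected uniform deviation of every estimator. Moreover, $\Gamma(\beta/R)\le\beta^2\Gamma(1/R)$. Thus, for large $N$, Theorems 4.2 and 4.4 agree within a factor $\mathcal O(\beta^2)$ for $\mathrm L_\phi$, and within $\mathcal O(\beta)$ for $\mathrm L_\Omega$.

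Each term of $\Gamma$ has its own hard geometry. In the first, a rare hub has cosine $\frac12$ with all ordinary points. In the second, the classes collapse to orthogonal vectors, and a few points land in the wrong cluster. In the third, one class is antipodal to all the others, and a few foreign points land on it.

**Example 4.1** (Rare Classes). Suppose that $\rho_{\max}\le\frac1{k+1}$, the regime in which the debiased estimators have price of order $k$. Then $\Gamma(\beta\rho_{\max})\le e^{\beta/4}+\beta+\beta^2$, so $V=\mathcal O(\min\{k,e^{\beta/4}\})$. The price stops growing at $k\approx e^{\beta/4}$, which is about $12$ at temperature $0.1$.

**Example 4.2** (The Staircase). Suppose that the classes are balanced and $R\le e^{3\beta/4}$. As $k$ grows, the price passes through six phases:

| $k$ up to | $e^{\beta/4}$ | $Re^{\beta/4}$ | $e^\beta$ | $Re^\beta$ | $e^{2\beta}$ | $\infty$ |
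|---|---|---|---|---|---|---|
| Order of $\Gamma(1/R)$ | $k$ | $e^{\beta/4}$ | $k/R$ | $e^\beta/R$ | $k/R^2$ | $e^{2\beta}/R^2$ |

**Example 4.3** (The Cost of Avoiding Collisions). If $k\ge e^{2\beta}$, then $\Gamma(1/R)$ has order $e^{\beta/4}+e^{2\beta}/R^2$. For bounded $R$, the collision-free price is the eighth power of the collision-allowed price. The two prices meet when $R\approx e^{7\beta/8}$.

### 4.3. The Role of the Embedding Dimension

The kissing number $\kappa_d$ is the largest number of unit vectors in $\mathbb R^d$ with pairwise inner products at most $\frac12$.

**Theorem 4.5** (cf. Appendices E and F). *If $\mathcal F$ consists of normalized representations in $\mathbb R^d$, then Theorem 4.2 also holds with $V=\kappa_d(1+k\rho_{\max})$ in case (Θ), and with $V=\kappa_d$ in case (Ω).*

*Conversely, let $k\le\kappa_d$ and $\beta\ge\max\{1,2^{13}d^2\ln k\}$. Then, for both risks and all $N\ge kW$, the conclusion of Theorem 4.4 holds with a class of normalized representations in $\mathbb R^d$ and the lower bound $c\,\beta d^{-2}\sqrt{kW/N}$.*

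Take $k=\kappa_d$ and large $N$. For $\mathrm L_\Omega$, and for $\mathrm L_\phi$ with $R\ge k$ balanced classes, the two bounds differ by a factor $\mathcal O(d^2)$, whereas $\kappa_d$ is exponential in $d$.

## 5. Conclusion

We determined the price of negatives for supervised CRL with the logistic loss, up to a polynomial in the inverse temperature. Sharing one encoder and one pool limits the price to $e^{\beta/4}$. Excluding collisions adds two terms, both of which fade in the extreme multi-class regime. The class-wise U-Statistic achieves the resulting rate.

The polynomial gap in $\beta$ remains open, and we do not claim that the lower-order term $\mathcal BR/N$ is optimal. The lower bounds are worst-case statements about proper learners and risk estimators. The constants are not optimized, and we report no experiments.

---

## A. Table of Notations

We identify data points with their indices. A tuple is written $(j,j',I)$, with anchor $j$, positive $j'$ and set of negatives $I$.

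| Notation | Description |
|---|---|
| $u_j$, $K_{jl}$ | $u_j=f(X_j)$ and $K_{jl}=e^{u_j^\top u_l}\in[e^{-\beta},e^\beta]$ |
| $T_I$, $T_I^+$ | $T_I=\sum_{l\in I}K_{jl}$ and $T_I^+=K_{jj'}+T_I$ |
| $\bar\ell_f$ | Centered loss $\ell_{\phi,f}-\ln(k+1)=\ln\frac{T_I^+}{k+1}-u_j^\top u_{j'}\in[-2\beta,2\beta]$ |
| $v_{jl}$ | $1-e^{-K_{jl}/\theta}$, for a level $\theta>0$ |
| $k_\theta$ | $k\min\{1,e^\beta/\theta\}$, an upper bound on $kv_{jl}$ |
| $\Vert\cdot\Vert_{\psi_2}$ | Sub-Gaussian norm |

## B. The Auxiliary Estimator

Appendices B–E assume the hypotheses of Theorem 4.2 and treat its two cases together.

### B.1. Construction

We need influence bounds that hold for every dataset, including datasets with an unusually large class. For this reason, we taper the class weights.

- In case (Θ), let $M=\frac32\rho_{\max}N$ and $w(n)=\min\{n,5(M-n)_+\}$. Write $j\sim l$ if $Y_j=Y_l$. The pool of negatives is $P_{jj'}=\{l:l\not\sim j\}$. Put $\mathcal A=\{j:N_{Y_j}<M+1\}$ and $\varrho=2\rho_{\max}$.
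- In case (Ω), let $w(n)=n$. Write $j\sim l$ if $j=l$. The pool is $P_{jj'}=S\setminus\{j,j'\}$. Put $\mathcal A=[N]$ and $\varrho=1/N$.

For a tuple function $g$, let $G_{jj'}(S)$ be the average of $g(j,j',I)$ over the $k$-subsets $I$ of $P_{jj'}$. With $\omega(n)=\frac{w(n)}{n(n-1)}$, define

$$Z_S[g]:=\frac1N\sum_{r:N_r\ge2}\omega(N_r)\sum_{j\ne j'\in S_r}G_{jj'}(S).$$

We define $Z_{S\setminus i}[g]$ by the same formula after deleting point $i$, keeping the factor $1/N$ and the function $w$.

The following facts hold for every dataset. They use $N\ge16k$ and, in case (Θ), $M\le\frac34N$ and $\rho_{\max}N\ge2$.

- **(F1)** $0\le w(n)\le n$ and $|w(n)-w(n-1)|\le5$.
- **(F2)** Each $\sim$-equivalence class inside $\mathcal A$ has at most $\varrho N$ elements.
- **(F3)** If $j\in\mathcal A$, then $|P_{jj'}|-1\ge N/8\ge2k$.
- **(F4)** Anchors outside $\mathcal A$ have weight zero in $Z_S$ and in every $Z_{S\setminus i}$.

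We record two elementary tools. Let $\Psi(P)$ be the average of a function $g$ over the $k$-subsets of $P$, where $|P|>k$. Conditioning on whether a random subset contains $i\in P$ gives

$$\Psi(P)-\Psi(P\setminus i)=\frac{k}{|P|}\,\mathbb E\big[g(J\cup i)-g(J\cup l)\big].\tag{1}$$

Here $l$ is uniform on $P\setminus i$, and $J$ is a uniform $(k-1)$-subset of $P\setminus\{i,l\}$.

Next, apply $\ln(1+y)\le\frac{y}{1+y}(1+\ln(1+y))$ to $y=K_{ji}/T^+_{I\setminus i}\le e^{2\beta}$. This gives

$$\sum_{i\in I}\ln\frac{T_I^+}{T^+_{I\setminus i}}\le4\beta\sum_{i\in I}\frac{K_{ji}}{T_I^+}\le4\beta.\tag{2}$$

### B.2. Discussion of the Proofs

In case (Θ), the largest influence of a single point can be much greater than $V/N$, so bounded differences do not suffice. We split the loss into $\mathcal O(\beta)$ layers according to the size $\theta$ of the softmax denominator. At low levels one point can have a large influence, but few anchors have such small denominators. The entropy method involves the product of these two quantities, and this product is $\mathcal O(V/N)$ at every level.

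### B.3. Bridging the Natural and Auxiliary Estimators

**Lemma B.1.** *With probability at least $1-\Delta/2$, for all $f\in\mathcal F$,*

$$|U(f)-\mathrm L(f)|\le\big|Z_S[\bar\ell_f]-\mathbb EZ_S[\bar\ell_f]\big|+C\mathcal BR/N .$$

*Proof.* **Case (Θ).** Let $y=\rho_{\max}N/48\ge N/(48R)\ge2\ln(2R/\Delta)$. By Chernoff's bound, the event $\{\max_rN_r\le\frac54\rho_{\max}N\}$ fails with probability at most $Re^{-y}\le\min\{\Delta/2,48R/N\}$. On this event $w(N_r)=N_r$ for all $r$. Hence

$$U(f)=Z_S[\bar\ell_f]+\ln(k+1)Z_S[1],\qquad 1-R/N\le Z_S[1]\le1.\tag{3}$$

Given the set of indices with label $r$, each tuple in $\Theta_r$ has law $\mathcal D_r^{\otimes2}\otimes\bar{\mathcal D}_r^{\otimes k}$. Thus $\mathbb EZ_S[\bar\ell_f]$ combines the centered class-wise risks with weights $\bar w_r=\mathbb E[w(N_r)\mathbf 1_{N_r\ge2}]/N\le\rho_r$. Since $\sum_r(\rho_r-\bar w_r)=1-\mathbb EZ_S[1]\le49R/N$, we get

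$$\big|\mathbb EZ_S[\bar\ell_f]+\ln(k+1)-\mathrm L(f)\big|\le C\beta R/N.\tag{4}$$

**Case (Ω).** Now (3) always holds, and we prove (4). By exchangeability, it suffices to consider anchor $1$. Condition on $Y_1=r$, let $P=\{2,\dots,N\}$, and let $n\sim\mathrm{Bin}(N-1,\rho_r)$ count the class-$r$ points of $P$.

Draw a fresh positive from $\mathcal D_r$. Let $\Psi(Q)$ be the average of $\bar\ell_f$ with this anchor and positive over the $k$-subsets of $Q$. The centered class-wise risk is $\mathbb E\Psi(P)$. Given the labels, replacing the positive $j'$ by the fresh one preserves the law of a tuple. The expected contribution of anchor $1$ is therefore

$$\mathbb E\Big[\frac{\mathbf 1_{n\ge1}}{n}\sum_{j'\in S_r\setminus1}\Psi(P\setminus j')\Big].$$

By (1),

$$|\Psi(P)-\Psi(P\setminus i)|\le\frac{k}{|P|}\mathbb E\Big[\ln\frac{T^+_{J\cup i}}{T^+_J}+\ln\frac{T^+_{J\cup l}}{T^+_J}\Big].$$

When summed over $i\in P$, each of the two terms becomes the average of the left side of (2) over $I$. The sum is thus at most $8\beta$. Consequently, the bias for class $r$ is at most

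$$\mathbb E\Big[2\beta\mathbf 1_{n=0}+\frac{8\beta}{n}\mathbf 1_{n\ge1}\Big]\le\mathbb E\frac{16\beta}{n+1}\le\frac{16\beta}{N\rho_r}.$$

Averaging over $r\sim\rho$ gives (4). In both cases, (3) and (4) prove the lemma. ∎

## C. Hubness Inequalities

**Lemma C.1.** *Let $j,l$ be i.i.d. random indices in $[N]$, let $\zeta=\mathbb P(j\sim l)$, and let $\|z\|^2\le\beta$. Put*

$$\mathcal I:=\mathbb E\big[\mathbf 1_{j\not\sim l}\min\{1,e^{u_l^\top(u_j-z)}\}\big].$$

*(a) We have $\mathcal I\ge\frac14e^{-\beta/4}(1-4\beta\zeta)$.*

*(b) If $z$ and all the $u_j$ have the same norm, then $\mathcal I\ge\frac12(\kappa_d^{-1}-\zeta)$.*

*(c) For $\theta>0$, we have $\mathbb E[\mathbf 1_{j\not\sim l}\min\{1,K_{jl}/\theta\}]\ge(1-2\beta\zeta)/(\theta+2\beta)$.*

*Proof.* (a) Let $\eta=u_l^\top(u_j-z)+\beta/4$ and $\bar u=\mathbb Eu_j$. Then $\eta\le9\beta/4$, and

$$\mathbb E\eta=\|\bar u\|^2-\bar u^\top z+\beta/4\ge\|\bar u-z/2\|^2\ge0.$$

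For $y\ge0$ we have $4e^y\ge(1+y)+3ey\ge1+9y$. Taking $y=\beta/4$ and using $e^\eta\ge(1+\eta)_+$, we obtain $\min\{e^{\beta/4},e^\eta\}\ge(1+\eta)/4$. Since $1+\eta\le4\beta$,

$$4e^{\beta/4}\mathcal I\ge\mathbb E[(1+\eta)\mathbf 1_{j\not\sim l}]\ge1-4\beta\zeta .$$

(b) Join two distinct indices $j,l$ if $\|u_j-u_l\|\le\max\{\|u_j-z\|,\|u_l-z\|\}$. If they are not joined, then $u_j-z$ and $u_l-z$ are nonzero and form an angle greater than $60^\circ$. The independence number of this graph is therefore at most $\kappa_d$.

By (G.2), the random indices are joined and inequivalent with probability at least $\kappa_d^{-1}-\zeta$. By symmetry, with at least half of this probability we have both $j\not\sim l$ and $\|u_j-u_l\|\le\|z-u_l\|$. For equal norms, the last inequality means $u_l^\top(u_j-z)\ge0$.

(c) Let $\eta=u_j^\top u_l$. Then $\mathbb E\eta\ge0$ and $1+\eta\le2\beta$, so $\min\{1,e^\eta/\theta\}\ge(1+\eta)/(\theta+2\beta)$. Conclude as in (a). ∎

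Fix $f$ and a level $\theta\ge ke^{-\beta}$. Define

$$m_j:=\frac kN\sum_{l\not\sim j}v_{jl},\qquad b:=\min\{k,\ e^{\beta/4}+\beta\varrho k_\theta\},\qquad q:=\min\Big\{1,\ \frac{\theta+\beta}{k}+\beta\varrho\Big\}.$$

For Theorem 4.5, where $f$ is normalized, use $b:=\kappa_d(1+\varrho k)$ instead. Always $b\ge1$.

**Lemma C.2.** *For every dataset and every $i\in[N]$,*

$$\frac kN\sum_{j\in\mathcal A}e^{-m_j}v_{ji}\le4b,\qquad\frac1N\sum_{j\in\mathcal A}(1+m_j)e^{-m_j}\le8q,\qquad bq\le8V.$$

*Proof.* For $x>0$, let $E_x=\{j\in\mathcal A:m_j\le x\}$. The bounds on $E_x$ below are trivial when it is empty.

**First inequality.** Let $H_x=\frac kN\sum_{j\in E_x}v_{ji}$. Draw $j,l$ independently from the distribution $\nu_j=kv_{ji}/(NH_x)$ on $E_x$. By (F2), each equivalence class has mass at most $\varrho k_\theta/H_x$, so $\zeta\le\varrho k_\theta/H_x$.

The map $K\mapsto1-e^{-K/\theta}$ is increasing, concave and zero at zero. Hence $v_{jl}/v_{li}\ge\min\{1,K_{jl}/K_{li}\}$. With $z=u_i$, it follows that

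$$x\ge\sum_{j\in E_x}\nu_jm_j\ge H_x\sum_{\substack{j,l\in E_x\\ j\not\sim l}}\nu_j\nu_l\frac{v_{jl}}{v_{li}}\ge H_x\,\mathcal I .$$

Lemma C.1(a) gives $H_x\le4e^{\beta/4}x+4\beta\varrho k_\theta$. For normalized $f$, part (b) gives $H_x\le2\kappa_dx+\kappa_d\varrho k$. Trivially, $H_x\le k$. The sum to be bounded equals $\int_0^\infty e^{-x}H_x\,dx$, which proves the claim.

**Second inequality.** Let $\mu_x=|E_x|/N\le1$, and draw $j,l$ uniformly from $E_x$. Then $\zeta\le\varrho/\mu_x$. Using $v_{jl}\ge\frac12\min\{1,K_{jl}/\theta\}$ and Lemma C.1(c),

$$x\ge\mathbb E\,m_j\ge k\mu_x\,\mathbb E[\mathbf 1_{j\not\sim l}v_{jl}]\ge\frac{k(\mu_x-2\beta\varrho)}{2(\theta+2\beta)}.$$

Thus $\mu_x\le2x(\theta+2\beta)/k+2\beta\varrho$. The sum to be bounded equals $\int_0^\infty xe^{-x}\mu_x\,dx\le8q$.

**Third inequality.** We have $k_\theta\le\min\{k,e^{2\beta}\}$ and

$$k_\theta\min\{1,(\theta+\beta)/k\}\le\min\{k,e^\beta+\beta\}\le2\min\{k,e^\beta\}.$$

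For the first choice of $b$, this yields

$$bq\le\min\{k,e^{\beta/4}\}+\beta\varrho k_\theta q\le2\Gamma(\beta\varrho).$$

Together with $bq\le k$, this settles case (Θ). In case (Ω), $\beta\varrho k_\theta\le\beta/16\le e^{\beta/4}$, so $bq\le b\le2V$. For the second choice of $b$, we have $bq\le b\le2V$ with the values of $V$ in Theorem 4.5. ∎

## D. Concentration of the Auxiliary Estimator

**Lemma D.1.** *Let $Z$ be a function of $N$ independent variables, and let $Z_i$ be a function of all but the $i$-th. Suppose that $|Z-Z_i|\le B$ for all $i$, that $\sum_i|Z-Z_i|\le Q$, and that $|Z|\le Q$. Then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{2\lambda^2BQ}$ for all real $\lambda$.*

*Proof.* Let $h(\lambda)=\ln\mathbb Ee^{\lambda(Z-\mathbb EZ)}$. We have $\sum_i(Z-Z_i)^2\le BQ$, and $e^x-1-x\le x^2$ for $|x|\le1$. For $0<\lambda\le1/B$, (G.3) therefore gives $(h(\lambda)/\lambda)'\le BQ$, and hence $h(\lambda)\le\lambda^2BQ$. For $\lambda>1/B$, we have $h(\lambda)\le2\lambda Q\le2\lambda^2BQ$. For negative $\lambda$, consider $-Z$. ∎

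**Definition D.2.** A tuple function $g$ is *$\alpha$-local at $(f,\theta)$* if the following hold for every anchor $j$ and positive $j'$, all $k$-sets $I$, all $(k-1)$-sets $J$, and all $i,l\notin J$:

$$|g(I)|\le\alpha e^{-T_I/\theta},\qquad|g(J\cup i)-g(J\cup l)|\le\alpha e^{-T_J/\theta}(v_{ji}+v_{jl}).$$

These conditions are required only for points that can occur in the dataset.

**Proposition D.3.** *Suppose that the points of $S$ are independent, though not necessarily identically distributed. If $g$ is $\alpha$-local at $(f,\theta)$ and $\theta\ge ke^{-\beta}$, then*

$$\|Z_S[g]-\mathbb EZ_S[g]\|_{\psi_2}\le C\alpha\sqrt{V/N}.$$

*Proof.* Assume $\alpha=1$, fix any dataset, and put $a_j=e^{2-m_j}$.

**(i) Averaging over negatives.** Let $j\in\mathcal A$, and obtain $P'$ from $\{l:l\not\sim j\}$ by removing at most three points. Let $J$ be a uniform subset of $P'$ of size $k-1$ or $k$. By (G.1),

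$$\mathbb Ee^{-T_J/\theta}=\mathbb E\prod_{l\in J}(1-v_{jl})\le\exp\Big(-\frac{k-1}{N}\sum_{l\in P'}v_{jl}\Big)\le e^{-m_j+1+3k/N}\le a_j.\tag{5}$$

In particular, $|G_{jj'}(S)|\le a_j$. By (F1), (F4) and Lemma C.2, $|Z_S[g]|\le\frac1N\sum_{j\in\mathcal A}a_j\le Cq$.

Write $N(Z_S[g]-Z_{S\setminus i}[g])=A_i+B_i$. The term $A_i$ accounts for deleting $i$ as an anchor and as a positive, and for updating its class weight, while keeping the averages $G_{jj'}(S)$. The term $B_i$ then accounts for replacing $G_{jj'}(S)$ by $G_{jj'}(S\setminus i)$.

**(ii) Deleting an anchor or a positive.** Let $r=Y_i$ and $n=N_r$. If $n=1$ or $i\notin\mathcal A$, then $A_i=0$. Otherwise,

$$A_i=\omega(n)\sum_{j\ne j'\in S_r}G_{jj'}(S)-\omega(n-1)\sum_{j\ne j'\in S_r\setminus i}G_{jj'}(S),$$

where the second term is absent if $n=2$. By (F1), $\omega(n)\le\frac1{n-1}$. For $n\ge3$, we also have

$$(n-2)|\omega(n)-\omega(n-1)|=\frac{|w(n)-w(n-1)-2w(n)/n|}{n-1}\le\frac7{n-1}.$$

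Separating the pairs that contain $i$ gives $|A_i|\le a_i+\frac8{n-1}\sum_{j\in S_r\setminus i}a_j$. Hence $|A_i|\le9e^2$ and $\sum_i|A_i|\le9\sum_{j\in\mathcal A}a_j\le CNq$.

**(iii) Deleting a negative.** If $i\sim j$, the average $G_{jj'}$ of a remaining pair does not change. Otherwise, use (1), locality, (5) conditionally on $l$, and (F3):

$$|G_{jj'}(S)-G_{jj'}(S\setminus i)|\le\frac{8k}{N}a_j\Big(v_{ji}+\frac8N\sum_{l\not\sim j}v_{jl}\Big)\le\frac{64}{N}a_j(kv_{ji}+m_j).$$

For each anchor, the weights $\omega$ sum to at most one over its positives. Therefore

$$|B_i|\le\frac{64}{N}\sum_{j\in\mathcal A,\ j\not\sim i}a_j(kv_{ji}+m_j).$$

Lemma C.2 and the bound $a_jm_j\le e$ give $|B_i|\le Cb$. Since $\sum_{i\not\sim j}kv_{ji}=Nm_j$, we also get $\sum_i|B_i|\le128\sum_{j\in\mathcal A}a_jm_j\le CNq$.

Now apply Lemma D.1 with $Z_i=Z_{S\setminus i}[g]$, $B=Cb/N$ and $Q=Cq$. Since $bq\le8V$, the result follows. ∎

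**Lemma D.4** (Layer Decomposition). *The function $\bar\ell_f$ is a finite sum of functions that are $\alpha_s$-local at $(f,\theta_s)$, with $\theta_s\ge ke^{-\beta}$ and $\sum_s\alpha_s\le C\beta$. If $\sqrt\beta\|f(x)-f'(x)\|\le\epsilon\le1$ at all points that can occur, then the same holds for $\bar\ell_f-\bar\ell_{f'}$, with $\sum_s\alpha_s\le C\beta\epsilon$.*

*Proof.* Write $[y]_0^1=\min\{1,y_+\}$, and let $\psi(x)=\int_0^1[a-\ln x]_0^1\,da$. Then $0\le\psi\le1$, and $\psi$ vanishes on $[e,\infty)$. Its derivative $\psi'(x)=-(1-|\ln x|)_+/x$ is bounded and Lipschitz.

Let $n=\lceil\beta\rceil$ and $\vartheta_s=(k+1)e^s$. For $|y|\le\beta$ and $a\in[0,1]$, we have $\sum_{s=-n}^n[a+s-y]_0^1=n+a-y$. Taking $y=\ln(T_I^+/(k+1))$ and integrating over $a$ gives

$$\bar\ell_f=\Big(n+\frac12-u_j^\top u_{j'}\Big)-\sum_{s=-n}^n\psi(T_I^+/\vartheta_s).\tag{6}$$

The first term is bounded by $4\beta$ and does not depend on the negatives. It is thus $C\beta$-local at the level $ke^\beta\ge T_I$. Its difference between $f$ and $f'$ is at most $2\epsilon$, so this difference is $C\epsilon$-local at the same level.

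Fix $s$, write $\vartheta=\vartheta_s$, and let $g(I)=\psi(T_I^+/\vartheta)$ for sets $I$ of any size. The properties of $\psi$ give

$$|g(I)|\le\mathbf 1_{T_I\le e\vartheta},\qquad|g(J\cup i)-g(J)|\le C\,\mathbf 1_{T_J\le e\vartheta}\min\{1,K_{ji}/\vartheta\}.\tag{7}$$

Next, compute all quantities along $f_t=(1-t)f+tf'$, and denote $t$-derivatives by dots. Each score has derivative at most $2\epsilon$ in absolute value. With $x=T_J^+/\vartheta$ and $y=K_{ji}/\vartheta$, we thus have $|\dot x|\le2\epsilon x$ and $|\dot y|\le2\epsilon y$. Since $|x\psi'(x)|\le1$, we get $|\dot g(I)|\le2\epsilon\mathbf 1_{T_I\le e\vartheta}$. Moreover,

$$\dot g(J\cup i)-\dot g(J)=[\psi'(x+y)-\psi'(x)]\dot x+\psi'(x+y)\dot y .$$

This vanishes if $x\ge e$. Otherwise, its absolute value is at most $C\epsilon y$ and at most $4\epsilon$. So $\dot g$ satisfies (7) for $f_t$, with an extra factor $C\epsilon$.

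Finally, each $K_{jl}$ changes by a factor of at most $e^2$ between $f$ and $f_t$. Put $\theta_s=e^3\vartheta\ge ke^{-\beta}$. For every $t$, the indicator in (7) is at most $e\cdot e^{-T/\theta_s}$, and the minimum is at most $2e^5v_{ji}$. Here $T$ and $v_{ji}$ are computed from $f$, the latter at level $\theta_s$.

Hence $g$ is $C$-local at $(f,\theta_s)$, and its increment $\int_0^1\dot g\,dt$ is $C\epsilon$-local there. The sum in (6) has at most $5\beta$ terms, which completes the proof. ∎

## E. Proof of the Upper Bounds

*Proof of Theorem 4.2 and of the first part of Theorem 4.5.* Let $S'$ be an independent copy of $S$, and let $\sigma$ be uniform on $\{\pm1\}^N$. Let $S^\sigma$ take its $i$-th point from $S$ if $\sigma_i=1$, and from $S'$ otherwise. Put

$$\Phi_f=Z_{S^\sigma}[\bar\ell_f]-Z_{S^{-\sigma}}[\bar\ell_f].$$

The pair $(S^\sigma,S^{-\sigma})$ has the law of $(S,S')$. By Jensen's inequality, for $p\ge1$,

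$$\Big\|\sup_f\big|Z_S[\bar\ell_f]-\mathbb EZ_S[\bar\ell_f]\big|\Big\|_p\le\Big\|\sup_f|\Phi_f|\Big\|_p.\tag{8}$$

Condition on $S$ and $S'$. Then $S^\sigma$ has independent entries, and $S^{-\sigma}$ has the same law as $S^\sigma$. Define

$$D(f,f')=\min\Big\{1,\ \sqrt\beta\max_{x\in S\cup S'}\|f(x)-f'(x)\|\Big\}.$$

Since $Z$ is linear in $g$, Proposition D.3 and Lemma D.4 give

$$\|\Phi_f\|_{\psi_2}\le C\beta\sqrt{V/N},\qquad\|\Phi_f-\Phi_{f'}\|_{\psi_2}\le C\beta\sqrt{V/N}\,D(f,f').$$

When $D(f,f')=1$, the second bound follows from the first.

Let $\mathcal F_0\subseteq\mathcal F$ be a minimal $2/N$-net for $D$. Passing to the net changes $\bar\ell_f$ by at most $8/N$, and hence changes $\Phi_f$ by at most $16/N$. Also,

$$\mathcal N(\mathcal F_0,\epsilon,D)\le\min\{|\mathcal F_0|,\ \mathcal N(\mathcal F,\epsilon/2,D)\}.$$

Splitting at $\epsilon=2/N$ shows that the entropy integral of $\mathcal F_0$ is at most $4\mathfrak D_N(\mathcal F)$. By (G.4), the right side of (8) is at most $C\beta\sqrt{V/N}(\mathfrak D_N(\mathcal F)+\sqrt p)$, conditionally and therefore unconditionally.

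Apply Markov's inequality with $p=1+\ln(2/\Delta)$, and combine the result with Lemma B.1 by a union bound. ∎

## F. Proof of the Lower Bounds

### F.1. Reduction to the Slope of the Risk

All our constructions have the same form. A point has a uniform label $Y\in[R]$, an independent finitely supported variable $\xi$, and an independent switch that is *on* with probability $x$. Its representation is $F_0(Y,\xi)$ when the switch is off and $F_1(Y,\xi)$ when it is on. Both have squared norm $\beta$.

Let $\mathcal L(x)$ be the resulting value of the risk under consideration. For either risk, the $k+2$ switches of a tuple are i.i.d. and independent of its other variables.

**Lemma F.1.** *Suppose that $\mathcal L'\ge a>0$ on $[0,p]$, where $p\le1$. Then there is a class of $2^W$ normalized representations for which every proper learner has worst-case expected excess risk at least $\frac a{16}\min\{p,\sqrt{pW/N}\}$.*

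*Proof.* Let $X=(Y,\xi,Q)$, where $Q$ is independent of $(Y,\xi)$ and takes values in $\{0\}\cup([W]\times\{\pm1\})$. For $\sigma\in\{\pm1\}^W$, set $\mathbb P_\sigma(Q=0)=1-p$ and

$$\mathbb P_\sigma\big(Q=(i,t)\big)=\frac{p}{2W}(1-\delta t\sigma_i),\qquad\delta=\frac14\min\Big\{1,\sqrt{\frac{W}{pN}}\Big\}.$$

For $\sigma'\in\{\pm1\}^W$, let $f_{\sigma'}$ turn the switch on exactly when $Q=(i,\sigma'_i)$ for some $i$. Under $\mathbb P_\sigma$, this has probability

$$\frac p2(1-\delta)+\frac{p\delta}{W}\mathrm{Ham}(\sigma,\sigma')\in[0,p].$$

The excess risk of $f_{\sigma'}$ is therefore at least $ap\delta\,\mathrm{Ham}(\sigma,\sigma')/W$.

For neighboring values of $\sigma$, the laws of the dataset have Kullback–Leibler divergence $\frac{Np\delta}{W}\ln\frac{1+\delta}{1-\delta}\le\frac{4Np\delta^2}{W}\le\frac14$. By Pinsker's inequality, their total variation distance is below $\frac12$. By (G.5), the worst-case expected Hamming error is at least $W/4$, which proves the lemma. ∎

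Let $K^{\mathrm{on}}$ be the exponentiated score between the anchor and the first negative when that negative is switched on. Let $T^-$ be the sum of the exponentiated scores of the positive and of the other $k-1$ negatives.

**Lemma F.2.** *For $x\le\frac12$,*

$$\mathcal L'(x)\ge k\,\mathbb E\ln(1+K^{\mathrm{on}}/T^-)-16\beta.\tag{9}$$

*In particular, let $\mathcal E$ be an event of probability at least $\pi$ on which $K^{\mathrm{on}}$ equals a constant $K^*$. If $\mathbb E[T^-\mid\mathcal E]\le3kK^*/A$ for some $0<A\le k$, then $\mathcal L'(x)\ge\pi A/4-16\beta$.*

*Proof.* The derivative is the sum, over the $k+2$ positions, of the expected change in the loss when that switch goes from off to on. Since $|\bar\ell_f|\le2\beta$, the anchor and the positive each contribute at least $-4\beta$.

Each negative contributes $\mathbb E\ln(1+K^{\mathrm{on}}/T^-)-\mathbb E\ln(1+K^{\mathrm{off}}/T^-)$, with $K^{\mathrm{off}}$ defined analogously. A switch is off with probability at least $\frac12$, so (2) bounds the sum of the $k$ subtracted terms by $8\beta$. This proves (9).

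For the second claim, use Jensen's inequality and $\ln(1+y)\ge y/(1+y)$. The first term of (9) is then at least $k\pi/(1+3k/A)\ge\pi A/4$. ∎

**Lemma F.3** (Baseline). *For both risks and all $N\ge W$, the lower bound $c\beta\sqrt{W/N}$ holds with normalized representations in $\mathbb R^1$.*

*Proof.* Take $F_0=\sqrt\beta$ and $F_1=-\sqrt\beta$. Let $n=k+1$, let $O\sim\mathrm{Bin}(n,1-x)$, and let $h(x)=\mathbb E\ln(O+(n-O)e^{-2\beta})$. Then

$$\mathcal L(x)=\beta+(1-x)h(x)+xh(1-x)-\beta(1-2x)^2 .$$

The function $h$ is decreasing, with oscillation $2\beta$. For $x\le\frac12$, differentiating switch by switch gives

$$-(1-x)h'(x)\le\mathbb E\Big[\mathbf 1_{O\ge2}\,O\ln\frac{O}{O-1}\Big]+2\beta\,\mathbb P(O=1)\le2\ln2+4\beta x .$$

Hence

$$\mathcal L'(x)\ge4\beta(1-2x)-2\beta-2\ln2-4\beta x\ge\beta/3\qquad\text{for }x\le\tfrac1{48}.$$

Apply Lemma F.1 with $a=\beta/3$ and $p=\frac1{48}$. ∎

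### F.2. Proof of Theorem 4.4

For $\mathrm L_\phi$, let $\gamma$ be the largest of the three terms of $\Gamma(1/R)$. For $\mathrm L_\Omega$, let $\gamma=\Gamma(0)$. It suffices to prove the bound $c\sqrt{\gamma W/N}$. If $\gamma<256\beta$, this follows from Lemma F.3. Otherwise, use the construction below that corresponds to $\gamma$. In each one, $p\le1/\gamma\le\frac12$, and we consider $x\in[0,p]$.

**Case 1 ($\gamma=A$ with $A=\min\{k,e^{\beta/4}\}$, either risk).** Let $\xi$ be uniform on $\{\pm n^{-1/2}\}^n$, where $n=\lceil\beta^2\rceil$. Take

$$F_0=\sqrt\beta\,\big(\tfrac12,\tfrac{\sqrt3}2\xi\big),\qquad F_1=\sqrt\beta\,(1,0),\qquad p=1/A.$$

Let $\mathcal E$ be the event that the anchor is off, so that $\pi=\frac12$ and $K^*=e^{\beta/2}$. For independent $\xi,\xi'$, we have $\mathbb Ee^{3\beta\xi^\top\xi'/4}\le e^{9\beta^2/(32n)}<2$. Each of the $k$ terms of $T^-$ thus has conditional mean at most $2e^{\beta/4}+pe^{\beta/2}\le3K^*/A$.

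**Case 2 ($\gamma=A/R$ with $A=\min\{k,e^\beta\}$).** Let $\xi$ be uniform on $[R]$, and let $\mathbf e_1,\dots,\mathbf e_R$ be orthonormal. Take

$$F_0=\sqrt\beta\,\mathbf e_Y,\qquad F_1=\sqrt\beta\,\mathbf e_\xi,\qquad p=R/A.$$

Let $\mathcal E$ be the event that the anchor is off and that the variable $\xi$ of the first negative equals the anchor's label. Then $\pi=\frac1{2R}$ and $K^*=e^\beta$. The positive contributes at most $K^*\le kK^*/A$ to $T^-$. No negative shares the anchor's label, so each other negative has conditional mean at most $1+pe^\beta/R\le2K^*/A$.

**Case 3 ($\gamma=A/R^2$ with $A=\min\{k,e^{2\beta}\}$).** Let $F_0=\sqrt\beta$ if $Y=1$ and $F_0=-\sqrt\beta$ otherwise. Take $F_1=\sqrt\beta$ and $p=1/A$.

Let $\mathcal E$ be the event that the anchor has label $1$. We may take $\pi=\frac1{2R}$, and $K^*=e^\beta$. The positive contributes $K^*\le kK^*/A$. No negative has label $1$, so each other negative has conditional mean at most $e^{-\beta}+pe^\beta\le2K^*/A$.

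In all three cases,

$$\mathbb E[T^-\mid\mathcal E]\le3kK^*/A,\qquad\pi A\ge\gamma/2\ge128\beta,\qquad(\pi A)^2p=\gamma/4.$$

Lemma F.2 gives $\mathcal L'\ge\pi A/8$ on $[0,p]$. Since $N\ge W\min\{k,e^{2\beta}\}\ge W/p$, Lemma F.1 yields the lower bound $\frac1{256}\sqrt{\gamma W/N}$. ∎

### F.3. Proof of the Second Part of Theorem 4.5

Let $C_0$ be a large absolute constant. If $k<C_0d^2$, Lemma F.3 suffices, after padding with zeros. Assume therefore that $C_0d^2\le k\le\kappa_d$, which forces $d\ge2$. Put $\epsilon=1/(64d)$.

**Step 1: a kissing configuration with slack.** We use a variant of the classical projection argument for spherical codes (cf. Kabatiansky & Levenshtein, 1978). Let $y_1,\dots,y_{\kappa_d}$ be a kissing configuration, let $t=1/(4\sqrt d)$, and let $o$ be a uniform unit vector. The density of $a_i=y_i^\top o$ is at least $c\sqrt d$ on $[t,2t]$. Hence, for some fixed $o$, there are $n\ge c\kappa_d\ge ck\ge2$ indices with $a_i\in[t,2t]$. Keep only these indices, and set

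$$z_i=\frac{y_i-a_io}{\sqrt{1-a_i^2}}.$$

For $i\ne j$, let $\alpha=a_ia_j\in[t^2,\frac18]$. Since $a_i/a_j\in[\frac12,2]$, we have $(a_i-a_j)^2\le\alpha/2$. Thus

$$(1-a_i^2)(1-a_j^2)=(1-\alpha)^2-(a_i-a_j)^2\ge(1-\tfrac32\alpha)^2,$$

and consequently

$$z_i^\top z_j\le\frac{1/2-\alpha}{1-3\alpha/2}\le\frac12-\frac\alpha4\le\frac12-\epsilon.$$

**Step 2: the hub.** Let $\xi$ be uniform on the $n$ retained indices, and let $a=1-\epsilon$. Take

$$F_0=\sqrt\beta\big(ao+\sqrt{1-a^2}\,z_\xi\big),\qquad F_1=\sqrt\beta\,o,\qquad p=1/k.$$

An off point has score $\beta a$ with an on point. Two off points with different values of $\xi$ have score at most

$$\beta\big[a^2+(1-a^2)(\tfrac12-\epsilon)\big]=\beta\big[a-\epsilon^2(\tfrac32-\epsilon)\big]\le\beta(a-\epsilon^2).$$

Let $\mathcal E$ be the event that the anchor and the $k$ points in $T^-$ are all off, and that none of these $k$ points shares the anchor's $\xi$. For either risk and $x\le p$,

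$$\mathbb P(\mathcal E)\ge(1-1/k)^{k+1}(1-1/n)^k\ge\tfrac18\,4^{-k/n}\ge c.$$

By assumption, $\beta\epsilon^2\ge2\ln k$. On $\mathcal E$, we therefore have $K^{\mathrm{on}}/T^-\ge e^{\beta\epsilon^2}/k\ge e^{\beta\epsilon^2/2}$. If $C_0$ is large enough, (9) gives

$$\mathcal L'(x)\ge\tfrac12k\,\mathbb P(\mathcal E)\,\beta\epsilon^2-16\beta\ge c\,k\beta/d^2.$$

For $N\ge kW$, Lemma F.1 now yields the lower bound $c\beta d^{-2}\sqrt{kW/N}$. ∎

## G. Classic Results

The following published results are used without proof.

**(G.1) Maclaurin's inequality** (Hardy et al., 1952, Theorem 52). If $x_1,\dots,x_n\ge0$ and $J$ is a uniform subset of $[n]$ of a given size, then $\mathbb E\prod_{l\in J}x_l\le(\frac1n\sum_lx_l)^{|J|}$.

**(G.2) Motzkin–Straus theorem** (1965). In a finite graph with independence number at most $\kappa$, two i.i.d. random vertices are equal or adjacent with probability at least $1/\kappa$.

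**(G.3) Modified logarithmic Sobolev inequality** (Boucheron et al., 2013, Theorem 6.6). Let $Z$ be a bounded function of independent variables, and let $Z_i$ be a bounded function of all but the $i$-th. With $\varphi(x)=e^x-1-x$, for all real $\lambda$,

$$\lambda\mathbb E[Ze^{\lambda Z}]-\mathbb Ee^{\lambda Z}\ln\mathbb Ee^{\lambda Z}\le\sum_i\mathbb E\big[e^{\lambda Z}\varphi(-\lambda(Z-Z_i))\big].$$

**(G.4) Dudley's inequality** (Vershynin, 2018, Theorem 8.1.6, in moment form). Let $\mathcal F_0$ be finite, with a pseudometric $D\le1$. Suppose that $\|\Phi_f\|_{\psi_2}\le s$ and $\|\Phi_f-\Phi_{f'}\|_{\psi_2}\le sD(f,f')$ for all $f,f'\in\mathcal F_0$. Then, for $p\ge1$,

$$\Big\|\max_{f\in\mathcal F_0}|\Phi_f|\Big\|_p\le Cs\Big(\int_0^1\sqrt{\ln\mathcal N(\mathcal F_0,\epsilon,D)}\,d\epsilon+\sqrt p\Big).$$

**(G.5) Assouad's lemma** (Tsybakov, 2009, Theorem 2.12). Consider laws indexed by $\{\pm1\}^W$, with neighboring laws at total variation distance at most $\frac12$. Every estimator of the index has worst-case expected Hamming error at least $W/4$.

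**(G.6) Maximum diversity** (Leinster & Meckes, 2016; Theorem 6.1 of the arXiv version, for orders $0$ and $2$). Let $\mathbf Z$ be a symmetric matrix with positive entries. Then, with suprema over probability vectors,

$$\sup_p\sum_j\frac{p_j}{(\mathbf Zp)_j}=\sup_p\frac1{p^\top\mathbf Zp}.$$
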